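# Sharp Thresholds for Parameter Estimation in Partially Observed Linear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Pure children are the standard graphical route to identifying the edge coefficients of a partially observed linear causal model, yet identifiability does not say how much data is needed. In this paper, we determine how accurately these coefficients can be estimated. We consider bounded-degree graphs with $N$ edges and coefficients of magnitude at least $a$. Every latent variable has $k\ge2$ pure children that head tree-shaped branches, and the rest of the graph is arbitrary. Theoretically, we obtain the minimax rates up to constant factors and find two thresholds. With $K$ samples, $K$ above an explicit bound, the largest squared error is of order $\log N/K$, $\log^3N/K$, or $N^{2\kappa}/K$ according as $ka^2$ is above, at, or below $1$, where $\kappa=\log_k(1/(ka^2))$. The mean squared error has its threshold at $k^3a^4=1$, below which it decays only as $K^{-1/(2\kappa)}$ until $K\approx N^{2\kappa}$. Methodologically, we attain these rates in polynomial time, with no assumption on the condition number. Finally, when $ka^2<1$, some coefficients can be recovered from $O(\log N)$ samples, yet every polynomial-time estimator needs $N^{\kappa-o(1)}$ samples unless $\mathrm{NP}=\mathrm{RP}$.

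## 1 Introduction and Related Work

A linear causal model answers interventional questions once its structure and coefficients are known. When some variables are latent, rank constraints can recover the structure, including hierarchies in which latent variables are measured only through other latent variables [1, 2]. Given the structure, Dong et al. [3] studied the recovery of all edge coefficients. Their Theorem 5 asks that each latent variable have two pure children, possibly latent, and one more neighbor. They estimate the coefficients by maximum likelihood and evaluate the mean squared error (MSE) empirically. Later work gives further criteria and algorithms for identification [4, 5, 6]. These results concern the population covariance.

Finite-sample results cover narrower classes, such as fully observed graphs [7] and latent trees. The closest work to ours is by Mossel, Roch and Sly [8]. For balanced Gaussian latent trees, they show that $O(\log^2N)$ samples suffice to learn the model above the Kesten–Stigum threshold [9], and that learning the tree takes polynomially many samples below it. On the computational side, it is hard to decide whether a given covariance has a unique fit in a mixed graph [10], and to find a minimum-rank factor decomposition [11]. Neither hardness result concerns graphs whose coefficients have closed-form expressions.

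In this paper, we ask how far the guarantees of [3] can be strengthened in finite samples. Our contributions are as follows.

- We give matching upper and lower bounds for the largest error and for the MSE. To our knowledge, the exact exponent $2\kappa$, the critical rate $\log^3N$, and the second threshold $k^3a^4=1$ are new even for trees.
- We give an estimator that attains these bounds on general graphs. It allows colliders, observed causes of latent variables, unbalanced hierarchies, and variances exponential in $N$.
- We show that $ka^2=1$ is also the threshold at which polynomial running time starts to cost a polynomial factor in sample size.

We also show by example that Theorem 5 of [3] needs a restriction on the descendants of pure children.

## 2 Preliminaries

### 2.1 Problem Setting

**Definition 1 (Partially Observed Linear Causal Model [3]).** Let $\mathcal G$ be a known DAG without isolated nodes, each node being latent or observed. Each variable satisfies
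$$V=\sum_{U\in \mathrm{Pa}(V)}f_{UV}\,U+\epsilon_V,$$
with independent centered Gaussian noise terms. Latent noise terms have variance $1$. We see $K$ independent samples of the observed variables, whose covariance is $\Sigma$.

Fix $0<a<b$. The parameter set $\Theta_{\mathcal G}$ consists of all models with $a\le|f_e|\le b$ on every edge $e$ and with observed noise variances in $[1,5]$. Changing the sign of a latent variable leaves $\Sigma$ unchanged; this is the group sign indeterminacy of [3]. With $E$ the edge set, we therefore use the losses
$$\ell_{\max}=\max_{e\in E}\big(|\hat f_e|-|f_e|\big)^2,\qquad \ell_{\rm mse}=\frac1{|E|}\sum_{e\in E}\big(|\hat f_e|-|f_e|\big)^2 .$$
The second is the metric of [3]. Our upper bounds also hold for the signed coefficients, after one choice of group signs.

### 2.2 Graphical Condition

A child of $L$ is *pure* if $L$ is its only parent. Purity alone does not give identifiability, however many pure children there are.

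**Example 1 (Pure Children with a Common Child).** Let a latent source $L$ have observed pure children $X=(X_1,\dots,X_k)$, and let $W=fL+h^TX+\epsilon_W$ be observed. Write $L=g^TX+\nu$ with $\nu$ independent of $X$. For small $t$, replace $(f,h)$ by $(f+t,\,h-tg)$, and subtract $((f+t)^2-f^2)\operatorname{Var}\nu$ from $\operatorname{Var}\epsilon_W$. The law of $(X,W)$ is unchanged. For every $k\ge2$, this graph meets the hypothesis of [3, Theorem 5] as stated.

We exclude this as follows. A node is *terminal* if it and each of its descendants has exactly one parent. A terminal node and its descendants form a *branch*. The other nodes form the *core*. Parents of core nodes are in the core, and the noise terms of a branch affect only that branch.

**Condition 1 ($k$ Terminal Children).** Every latent variable has at least $k\ge 2$ terminal children and at least three neighbors.

The core may be any DAG on latent and observed variables.

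**Definition 2 (Minimax Risk).** Fix $D\ge k+1$. Consider the graphs that satisfy Condition 1, have at most $N$ edges, and have maximum degree at most $D$. The risk $\mathcal R_{\max}(N,K)$ is the infimum of those $r$ for which each such graph has an estimator with $\Pr_\theta(\ell_{\max}\le r)\ge2/3$ for all $\theta\in\Theta_{\mathcal G}$. The risk $\mathcal R_{\rm mse}$ is defined likewise.

Constants, including those in $\lesssim$ and $\asymp$, depend only on $k,a,b,D$. Put
$$\lambda=\frac1{ka^2},\qquad \kappa=\log_k\lambda,\qquad 
\psi(s)=\begin{cases}1,&\kappa<0,\\ \log(2s),&\kappa=0,\\ s^\kappa,&\kappa>0.\end{cases}$$

## 3 Estimation Theory

All proofs are in Appendix A.

### 3.1 Minimax Rates

**Theorem 1 (Two Thresholds).** There is a constant $C$ such that, for $N\ge C$ and $K\ge C\psi(N)^2\log^4N$,
$$\mathcal R_{\max}\asymp\frac1K\begin{cases}\log N,&ka^2>1,\\ \log^3N,&ka^2=1,\\ N^{2\kappa},&ka^2<1,\end{cases}
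\qquad
\mathcal R_{\rm mse}\asymp\frac1K\begin{cases}1,&k^3a^4>1,\\ \log N,&k^3a^4=1,\\ N^{2\kappa-1},&k^3a^4<1.\end{cases}$$
The estimator of Section 4 attains the upper bounds with polynomially many arithmetic operations.

Below the second threshold, the rate $1/K$ fails over a polynomially long range of sample sizes.

**Theorem 2 (Slow Rate of the MSE).** If $k^3a^4<1$, equivalently $\kappa>1/2$, then for $C\le K\le N^{2\kappa}$,
$$K^{-1/(2\kappa)}\ \lesssim\ \mathcal R_{\rm mse}(N,K)\ \lesssim\ \big(\log^4N/K\big)^{1/(2\kappa)}.$$

**Example 2 (Example for Theorems 1 and 2).** For $k=2$, the thresholds are $a\approx0.707$ and $a\approx0.595$. At $a=1/2$, recovering every coefficient takes about $N^2$ samples, and until then the MSE decays as $K^{-1/2}$, up to logarithmic factors.

**Remark 1 (Implications of Theorem 1).** Between the two thresholds, the minimax MSE does not depend on $N$, while the largest error grows polynomially. A small MSE can therefore hide poor estimates at the top of a hierarchy. For $k\ge3$, the trees in our lower bounds also satisfy the structure-identifiability hypotheses of [3, Theorem 3], so those hypotheses do not improve the rates.

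### 3.2 The Cost of Polynomial Time

Minimax rates describe the worst instance. One reason to fit the whole model, as [3] does, is that impure children may determine a coefficient much better than pure children do. We next show that this information cannot always be used efficiently.

**Definition 3 (Stable Coefficient).** An instance $(\mathcal G,\theta,e)$ is *$B$-stable* if all observed variances are at most $B$ and
$$\big||f'_e|-|f_e|\big|\le B\,\|\Sigma(\theta')-\Sigma(\theta)\|_{\max}\quad\text{for all }\theta'\in\Theta_{\mathcal G}.$$

Let $\hat\Sigma$ be the sample covariance. On a stable instance, minimizing $\|\Sigma(\theta')-\hat\Sigma\|_{\max}$ over $\Theta_{\mathcal G}$ gives error at most $2B\|\hat\Sigma-\Sigma\|_{\max}$. Thus $O_B(\varepsilon^{-2}\log N)$ samples give accuracy $\varepsilon\le 1$.

**Theorem 3 (Computational Lower Bound).** Suppose $ka^2<1$, $b\ge2$, and $D\ge k+40$. There are constants $B,\varepsilon_0>0$ such that the following holds for every $\gamma\in(0,\kappa)$. Suppose a randomized polynomial-time algorithm, given $\mathcal G$, $e$, and $\lfloor N^{\kappa-\gamma}\rfloor$ samples, estimates $|f_e|$ within $\varepsilon_0$ with probability at least $2/3$. If it does so on all $B$-stable instances with $N$ edges in the class of Definition 2, for all large $N$, then $\mathrm{NP}=\mathrm{RP}$.

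Here samples are given to polynomially many bits.

**Remark 2 (Sharpness of the Threshold).** If $ka^2\ge1$, Theorem 1 gives constant accuracy in polynomial time from polylogarithmically many samples on every instance. Hence, in the setting of Theorem 3 and assuming $\mathrm{NP}\ne\mathrm{RP}$, a polynomial gap exists exactly when $ka^2<1$. With only one pure child per latent variable, the same construction defeats every polynomial sample size (Appendix A.4).

## 4 Parameter Estimation Method

We first build observed stand-ins for the latent variables and then solve each structural equation by instrumental variables. Recursive linear reconstruction with fresh samples follows [8], and using one indicator as an instrument for another is classical [12]. Two features let us go further: the weights require no estimate of any edge coefficient, and $O(\log N)$ batches suffice at any depth.

Half of the samples are divided equally among the rounds of Section 4.1. The other half is divided between the two stages of Section 4.2. We write $\hat{\mathbb E}$ for the average over the current batch.

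### 4.1 Constructing Proxies

**Definition 4 (Proxy).** A *proxy* of $U$ is a linear combination of observed variables of the form $\alpha(U+\xi)$, with $\alpha\ne0$ and $\xi$ independent of $U$. We call $\alpha$ its *loading*, $\xi$ its *error*, and $\operatorname{Var}\xi$ its *resistance*.

If $U$ is a terminal child of $L$, a proxy of $U$ with resistance $R$ and error from below $U$ is also a proxy of $L$, with resistance at most $(5+R)/a^2$.

Select $k$ terminal children of each latent variable. The selected edges form a forest whose leaves are observed. Let $n_U$ be the number of leaves below $U$ in this forest, and let $m_U$ be the smallest $n_C$ over the selected children $C$ of $U$. For observed $U$, set $n_U=m_U=1$. Define
$$\mu=\lambda\Big(1+\frac1{\log N}\Big),\qquad I(y)=\int_0^y\mu^s\,ds,\qquad Q(n)=\frac{5\,I(1+\log_kn)}{I(1)}.$$

In round $0$, rescale each observed $X$ to obtain $T_X$ with $\hat{\mathbb E}T_X^2=1$. In round $t\ge1$, visit the latent variables with $2^t\le n_L<2^{t+1}$, children first. If $C_1,\dots,C_k$ are the selected children of $L$, set
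$$T_L\ \propto\ \sum_{j=1}^k\operatorname{sign}\!\big(\hat{\mathbb E}[T_{C_1}T_{C_j}]\big)\,Q(n_{C_j})^{-1/2}\,T_{C_j},\qquad \hat{\mathbb E}T_L^2=1. \tag{1}$$

Next, call two selected children of each latent $L$ *designated*. From a designated child $C$, take $C$ itself if it is observed. Otherwise take $T_{C'}$, where $C'$ is a selected child of $C$ with $n_{C'}=m_C$. This gives two proxies $A_L,B_L$ of $L$, with loadings $\alpha_L,\beta_L$. We fix the group signs by $\alpha_L>0$. For observed $V$, put $A_V=B_V=V$, with known loadings $1$.

### 4.2 Solving the Structural Equations

The *step at $V$* takes $y=A_V$, $y'=B_V$, and two vectors $x,x'$ of proxies for the parents of $V$. It computes
$$t=\hat{\mathbb E}[x'x^T]^{-1}\hat{\mathbb E}[x'y],\qquad t'=\hat{\mathbb E}[xx'^T]^{-1}\hat{\mathbb E}[xy'],\qquad t''=\hat{\mathbb E}[x'x^T]^{-1}\hat{\mathbb E}[x'y'].$$
If $V$ is latent, it also computes
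$$\pi=\hat{\mathbb E}\big[(y-t^Tx)(y'-t'^Tx')\big],\qquad \hat\alpha_V=\sqrt{\pi t_1/t''_1},\qquad \hat\beta_V=\pi/\hat\alpha_V .$$

By default, $x$ and $x'$ consist of the parents' $A$ and $B$ proxies. The exception is a designated child $V$ of a latent $L$. In that case $x$ is whichever of $A_L,B_L$ comes from the other designated branch, and $x'$ is a third proxy $Z_L$:

- If $L$ is terminal, $Z_L$ is the variable $x$ of the step at $L$.
- If $L$ is in the core and has parents, $Z_L=t^Tx$ from the step at $L$.
- If $L$ is a source, choose a non-designated child $W$. If $W$ is terminal, set $Z_L=A_W$. Otherwise set $Z_L=A_W-\sum_{j\ne L}t_jx_j$ from the step at $W$.

Stage 1 performs the steps at core nodes that have parents. Stage 2 performs the steps at terminal nodes. It also performs the following step at each latent source:
$$\hat\alpha_L=\sqrt{\hat{\mathbb E}[A_LB_L]\,\hat{\mathbb E}[A_LZ_L]\big/\hat{\mathbb E}[B_LZ_L]},\qquad \hat\beta_L=\hat{\mathbb E}[A_LB_L]/\hat\alpha_L .$$
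The estimate for the $j$th edge into $V$ is $t_j/\hat\alpha_V$ times the estimated loading of $x_j$. Any estimate that is undefined is set to $a$.

## 5 Conclusion

We determined the minimax accuracy of parameter estimation under a pure-children condition. The largest error and the MSE have different thresholds, and the first also marks a gap between statistical and computational sample complexity. Appendix B lists what remains open.

## References

[1] B. Huang, C. Low, F. Xie, C. Glymour, K. Zhang. Latent hierarchical causal structure discovery with rank constraints. NeurIPS, 2022.

[2] X. Dong et al. A versatile causal discovery framework to allow causally-related hidden variables. ICLR, 2024.

[3] X. Dong, I. Ng, B. Huang, Y. Sun, S. Jin, R. Legaspi, P. Spirtes, K. Zhang. On the parameter identifiability of partially observed linear causal models. NeurIPS, 2024. arXiv:2407.16975.

[4] N. Sturma, M. Kranzlmüller, I. Portakal, M. Drton. Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986.

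[5] T. Hochsprung, N. Sturma, J. Runge, M. Drton, A. Gerhardus. Identifying direct causal effects in latent factor models by accounting for unidentified parents. arXiv:2605.28105.

[6] B. Hollering, P. Misra, N. Sturma. Efficient symbolic computations for identifying causal effects. arXiv:2604.20516.

[7] M. Gao, W. M. Tai, B. Aragam. Optimal estimation of Gaussian DAG models. arXiv:2201.10548.

[8] E. Mossel, S. Roch, A. Sly. Robust estimation of latent tree graphical models: inferring hidden states with inexact parameters. IEEE Trans. Inf. Theory, 2013.

[9] H. Kesten, B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. Ann. Math. Statist., 1966.

[10] J. Dörfler, B. van der Zander, M. Bläser, M. Liśkiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528.

[11] L. Tunçel, S. Vavasis, J. Xu. Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678.

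[12] K. Bollen. An alternative two stage least squares (2SLS) estimator for latent variable equations. Psychometrika, 1996.

[13] A. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[14] W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. Ann. Appl. Probab., 2000.

[15] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theor. Comput. Sci., 1986.

[16] S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. SIAM J. Comput., 1999.

## Appendix A Proofs

### A.1 Analysis of the Proxies

The upper bounds increase with $N$, so in A.1 and A.2 we take $N$ to be the actual number of edges (or $3$, if there are fewer). There are at most $2N$ nodes.

**Lemma 1 (Combining Proxies).** Let $T_1,\dots,T_k$ be proxies of $L$ with independent errors, loadings of one sign, resistances at most $r_1,\dots,r_k>0$, and standard deviations in $[1-\delta,1+\delta]$. Then $\sum_jr_j^{-1/2}T_j$ has resistance at most
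$$\Big(\frac{1+\delta}{1-\delta}\Big)^2\,\frac1k\Big(\prod_jr_j\Big)^{1/k}.$$

*Proof.* Put $v=\operatorname{Var}L$, $w_j=r_j^{-1/2}$, and $g_j=(v+r_j)^{-1/2}$. Let $\rho_j$ be the absolute correlation of $T_j$ with $L$, so $\rho_j^2\ge v/(v+r_j)$. Apart from the factor $((1+\delta)/(1-\delta))^2$, the resistance is at most
$$\frac{v\sum_jw_j^2(1-\rho_j^2)}{(\sum_jw_j\rho_j)^2}\le\frac{\sum_jg_j^2}{(\sum_jw_jg_j)^2}.$$
Both $g_j$ and $w_j/g_j=\sqrt{1+vw_j^2}$ increase with $w_j$. Chebyshev's sum inequality, first with equal weights and then with weights $g_j$, gives
$$\sum w_jg_j\ge\frac1k\sum w_j\sum g_j,\qquad \sum w_jg_j\sum g_j\ge\sum g_j^2\sum w_j .$$
Multiplying these bounds the last ratio by $k/(\sum_jw_j)^2$. The AM–GM inequality finishes the proof. ∎

**Lemma 2 (Resistance of the Learned Proxies).** Let $1\le s_*\le2N$ and $K\ge C\psi(s_*)^2\log^4N$. With probability at least $0.99$, every $T_U$ with $n_U\le s_*$ is a proxy of $U$ with resistance $\lesssim\psi(n_U)$. Its error involves only noise terms strictly below $U$ in the selected forest.

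*Proof.* We have $Q(1)=5$ and $Q(n)=5+\mu Q(n/k)$. The function $Q$ is increasing and log-concave, because $I'(y)/I(y)=1/\int_0^y\mu^{-s}ds$ decreases and $\log_k n$ is concave. Since $\mu^s\asymp\lambda^s$ for $s\le1+\log_k(2N)$, we also have $Q(n)\asymp\psi(n)$ for $n\le 2N$.

Let $\delta=1/(10\log N)$. We show by induction that $T_U$ has standard deviation in $[1-\delta,1+\delta]$ and resistance at most $Q(n_U)-5$. Round $0$ follows from Bernstein's inequality.

In a later round, condition on the earlier batches, and let $\mathcal T$ be the set of proxies already built. The batch has size at least a large multiple of $\psi(s_*)^2\log^3N$. By Bernstein's inequality, all empirical second moments of pairs in $\mathcal T$ are accurate to
$$\tau=\frac{c}{\psi(s_*)\log N},$$
where $c$ is as small as we wish. The total failure probability over all rounds is at most $0.01$.

We add to the induction hypothesis that each proxy built in this round is a combination of members of $\mathcal T$ whose coefficients have $\ell_1$-norm at most $12\sqrt k$. Empirical second moments of all such combinations, including data-dependent ones, are accurate to $144k\tau$.

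Consider (1) at $L$. As a proxy of $L$, each $T_{C_j}$ has resistance at most $r_j=Q(n_{C_j})/a^2$, and the errors are independent. Since $\operatorname{Var}L\ge1$, we get $|\operatorname{Cov}(T_{C_1},T_{C_j})|\gtrsim1/\psi(s_*)$. Hence the signs in (1) are correct. Lemma 1 and log-concavity bound the new resistance by
$$\mu\prod_jQ(n_{C_j})^{1/k}\le\mu Q(n_L/k)=Q(n_L)-5 .$$

Scale the weights in (1) to Euclidean norm $1$. The signed summands are positively correlated, so their sum has standard deviation at least $1-\delta\ge0.9$. At most one child belongs to the current round. That child has the largest $n_C$, so its weight is at most $1/\sqrt2$. The sum therefore has $\ell_1$-norm at most $(12/\sqrt2+1)\sqrt k$. For small $c$, empirical normalization puts its true standard deviation in $[1-\delta,1+\delta]$ and multiplies its coefficients by at most $1/0.8$. The resulting $\ell_1$-norm is below $12\sqrt k$. ∎

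### A.2 Proof of the Upper Bounds in Theorems 1 and 2

Condition on the event of Lemma 2. Let $F$ be the coefficient matrix and $\Omega$ the noise covariance. The precision matrix of all variables is $(I-F)\Omega^{-1}(I-F)^T$, whose norm is at most $(1+Db)^2$. Thus the covariance $\Gamma$ of any set of variables satisfies $\|\Gamma^{-1}\|\lesssim1$. We will not need an upper bound on $\Gamma$.

**One step.** Write $V=f^TP+\epsilon_V$, where $P$ is the vector of parents and $\Gamma=\operatorname{Cov}P$. For the analysis, divide each proxy by its loading:
$$x=P+\xi,\qquad x'=P+\xi',\qquad y=V+\xi_0,\qquad y'=V+\xi_0'.$$
Suppose that $P$, $\epsilon_V$, and all the errors are independent, and that the resistances are at most $R\ge1$. Let $g$ be the standard Gaussian vector obtained by whitening $P$ and standardizing $\epsilon_V$ and the nonzero errors. Put $\Delta=\|\hat{\mathbb E}gg^T-I\|$. Since $g$ has bounded dimension,
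$$\mathbb E\Delta^2\lesssim1/K,\qquad \Pr\big(\Delta>C\sqrt{u/K}\big)\le e^{-u}\quad(1\le u\le K). \tag{2}$$

Let $\eta=y-f^Tx$ and $\eta'=y'-f^Tx'$. Each of $\Gamma^{-1/2}x$, $\Gamma^{-1/2}x'$, $\eta$, $\eta'$ is the image of $g$ under a linear map of norm $O(\sqrt R)$. Therefore
$$\Gamma^{-1/2}\hat{\mathbb E}[x'x^T]\Gamma^{-1/2}=I+O(R\Delta),\qquad \hat{\mathbb E}[\eta\eta']=\operatorname{Var}\epsilon_V+O(R\Delta),$$
and both $\Gamma^{-1/2}\hat{\mathbb E}[x'\eta]$ and $\Gamma^{-1/2}\hat{\mathbb E}[x\eta']$ are $O(R\Delta)$. If $R\Delta$ is below a small constant, it follows that
$$\|\Gamma^{1/2}(t-f)\|\lesssim R\Delta. \tag{3}$$
The same argument applies to $t'$ and $t''$. For latent $V$, expanding the product that defines $\pi$ then gives $\pi=1+O(R\Delta)$.

Now restore the loadings, and let $\alpha_j$ be that of $x_j$. Because $|f_j|\ge a$, the quantities $t_j$, $t''_j$, and $\pi$ estimate $\alpha_Vf_j/\alpha_j$, $\beta_Vf_j/\alpha_j$, and $\alpha_V\beta_V$ with relative error $O(R\Delta)$. So $\hat\alpha_V$ and $\hat\beta_V$ have relative error $O(R\Delta)$.

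The same conclusion holds at a latent source. It has variance $1$, so the three normalized empirical covariances are each $1+O(R\Delta)$.

**Validity of the inputs.** The errors of the $A$ and $B$ proxies used in a step come from disjoint branches containing neither $V$ nor its parents. They thus have the required independence.

The variable $Z_L$ is fixed before stage 2, and it involves no noise term from the two designated branches of $L$. Its residual after regression on $L$ is therefore independent of $L$ and of those noise terms. It remains to bound its resistance.

*Case 1: $L$ has parents.* Up to scale, and in normalized units,
$$Z_L=L-\epsilon_L+(t-f)^TP+t^T\xi ,$$
where $t=f$ if $L$ is terminal. Thus $\operatorname{Var}(Z_L-L)\lesssim R$. Let $\sigma^2=\operatorname{Var}(f^TP)\gtrsim1$. By (3), $\operatorname{Cov}(Z_L,L)\ge\sigma^2/2$, while $\operatorname{Var}L=\sigma^2+1$. The loading is therefore bounded below, and the resistance is $O(R)$.

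*Case 2: $L$ is a source.* Up to scale,
$$Z_L=f_{LW}L+\epsilon_W+\xi_0-\sum_{j\ne L}t_j\xi_j-\sum_{j\ne L}(t_j-f_j)P_j ,$$
with empty sums if $W$ is terminal. By (3) and $\operatorname{Var}L=1$, the last sum has standard deviation $O(R\Delta)$. So the loading has magnitude at least $a/2$, and the resistance is $O(R)$.

Let $s_V$ be the largest $m_U$ over nodes within distance four of $V$. All resistances in the step at $V$ are $O(\psi(s_V))$. Let $\Delta_V$ be the deviation in that step, with $\Delta_V=0$ at observed sources. By (2), applied to stage 1 and then conditionally to stage 2, every product $R\Delta$ is small with probability at least $0.99$. On this event,
$$|\hat f_{UV}-f_{UV}|\lesssim\psi(s_U)\Delta_U+\psi(s_V)\Delta_V. \tag{4}$$

**Counting.** The nodes with $n_U\ge s$ form a subforest with at most $2N/s$ leaves. Every latent node with $m_U\ge s$ branches in this subforest. Since degrees are bounded,
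$$\#\{V:s_V\ge s\}\lesssim N/s. \tag{5}$$

**Largest error.** Take $s_*=2N$, and apply (2) with $u_V=2\log(C'N/s_V)$. By (5), $\sum_Vs_V^2\lesssim N^2$, so $\sum_Ve^{-u_V}\le0.01$ for large $C'$. Hence
$$\ell_{\max}\lesssim\frac1K\max_{1\le s\le2N}\psi(s)^2\log(C'N/s),$$
which gives the three stated rates.

**MSE.** By (2), (4), (5), and Markov's inequality, with probability at least $2/3$,
$$\ell_{\rm mse}\lesssim\frac1K\sum_{s=1,2,4,\dots\le2N}\frac{\psi(s)^2}{s}. \tag{6}$$
The sum has order $1$, $\log N$, or $N^{2\kappa-1}$ according as $\kappa$ is below, at, or above $1/2$.

**Theorem 2.** Choose $s_*\asymp(K/\log^4N)^{1/(2\kappa)}$ so that Lemma 2 applies. If this forces $s_*<1$, the constant estimate $a$ suffices. Otherwise build only the proxies with $n_U\le s_*$, perform every step whose inputs are available, and output $a$ on the remaining edges.

Those remaining edges lie within bounded distance of a node with $m_U>s_*$. They form an $O(1/s_*)$ fraction of all edges, and each has bounded error. In the steps performed, resistances are $O(\psi(\min(s_V,s_*)))$. The other edges therefore contribute (6) truncated at $s_*$, which is $O(s_*^{2\kappa-1}/K)=O(1/s_*)$. ∎

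### A.3 Proof of the Lower Bounds in Theorems 1 and 2

The following calculation is the Gaussian form of the electrical description of broadcasting on trees [14, 8].

**Lemma 3 (Information in a Tree).** Below $V$, take a complete $k$-ary tree of height $h$ with unit noise variances and coefficients depending only on the level. Let $c_j$ be the product of the first $j$ coefficients. Given $V$, the leaves have law $\mathcal N(uV,\Sigma_0)$, where
$$u^T\Sigma_0^{-1}u=\Big(\sum_{j=1}^hk^{-j}c_j^{-2}\Big)^{-1}.$$

*Proof.* We have $u=c_h\mathbf 1$. By symmetry, $\mathbf 1$ is an eigenvector of $\Sigma_0$, so $u^T\Sigma_0^{-1}u=c_h^2k^{2h}/\mathbf 1^T\Sigma_0\mathbf 1$. Summing over the noise terms gives $\mathbf 1^T\Sigma_0\mathbf 1=\sum_jk^j(k^{h-j}c_h/c_j)^2$. ∎

**The hypotheses.** Take the largest complete $k$-ary tree with fewer than $N$ edges. Its height $d$ satisfies $k^d\asymp N$. Its leaves are observed and its other nodes are latent. Give the root one observed parent, and give all observed nodes unit noise variance.

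Choose $\eta_h\ge0$, zero for even $h$, with $\sum_h\eta_h\le\bar\eta:=\min(1,b^2/a^2-1)$. Give each edge into height $h$ the coefficient $a\sqrt{1+\eta_h}$. For a vector $z$ of bits, give each node $V$ of odd height $h$ the noise variance $1+z_V\eta_h$.

Now rescale the latent variables to unit noise variance. This leaves $\Sigma$ unchanged and gives a parameter $\theta_z\in\Theta_{\mathcal G}$. The edge into $V$ has coefficient $a\sqrt{1+\eta_h}$ if $z_V=0$, and $a$ if $z_V=1$. These values differ by at least $a\eta_h/3$.

Changing $z_V$ from $0$ to $1$ adds $\eta_huu^T$ to $\Sigma$, with $u$ as in Lemma 3, padded with zeros. For every $z$ we have $\Sigma\succeq\operatorname{diag}(\Sigma_0,I)$. Also $c_j^2\le e\,a^{2j}$, so
$$u^T\Sigma^{-1}u\lesssim\Big(\sum_{j=1}^h\lambda^j\Big)^{-1}\asymp\frac1{\psi(k^h)} .$$
With $w=\eta_hu^T\Sigma^{-1}u$, the divergence of the changed model from the original over $K$ samples is
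$$\mathrm{KL}=\frac K2\big(w-\log(1+w)\big)\le \frac{Kw^2}4\lesssim\frac{K\eta_h^2}{\psi(k^h)^2}. \tag{7}$$

**Largest error.** We use Fano's inequality in the following form [13, Theorem 2.5]. If $\theta_0,\dots,\theta_M$, with $M\ge2$, are pairwise $2s$-separated and $\mathrm{KL}(P_j\|P_0)\le0.01\log M$ for all $j$, then every estimator has error at least $s$ with probability above $0.4$ under some $\theta_j$.

Perturb a single odd height $h<d$, which has $M=k^{d-h}$ nodes. Take $\eta_h=c\,\psi(k^h)\sqrt{\log M/K}$. For small $c$, this is at most $\bar\eta$ in the range of Theorem 1. Use $z=0$ and the $M$ unit vectors as hypotheses. By (7),
$$\mathcal R_{\max}\gtrsim\psi(k^h)^2(d-h)/K .$$
Choose $h=1$ if $\kappa<0$, $h=d/2+O(1)$ if $\kappa=0$, and $h\in\{d-1,d-2\}$ if $\kappa>0$.

**MSE.** We use Assouad's argument. If $\kappa\le0$, put $h_*=1$. Otherwise let $h_*$ be the largest $h\le d$ with $k^{2\kappa h}\le K$. Set $\eta_h=c\,\psi(k^h)/\sqrt K$ for odd $h\le h_*$, and $\eta_h=0$ otherwise. For small $c$, these sum to at most $\bar\eta$. By (7) and Pinsker's inequality, changing one bit changes the sample law by at most $0.1$ in total variation.

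Draw $z$ uniformly. For each perturbed $V$, any estimator errs by at least $a\eta_h/6$ on the edge into $V$ with probability at least $0.45$. Let $Y$ be the sum of $(a\eta_h/6)^2$ over the nodes where this happens, and let $Y_{\max}$ be the sum over all perturbed nodes. Then $\mathbb EY\ge0.45Y_{\max}$ and $Y\le Y_{\max}$, so $\Pr(Y\ge0.1Y_{\max})>1/3$. Consequently
$$\mathcal R_{\rm mse}\gtrsim\frac1K\sum_{h\le h_*,\ h\text{ odd}}k^{-h}\psi(k^h)^2 .$$
In Theorem 1, $h_*=d$ whenever $\kappa>0$, which gives the stated rates. In Theorem 2, $k^{h_*}\asymp K^{1/(2\kappa)}$, and the last term gives $K^{-1/(2\kappa)}$. ∎

### A.4 Proof of Theorem 3

We combine a hard problem with a faint hint of its solution, an idea from [16]. Here the hint is carried by the terminal branches that Condition 1 requires. Encoding equations in covariances is used in [10, 11].

**The hard problem.** By [15], $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds the satisfying assignment of every circuit that has exactly one. Encode a circuit by linear equations over $\{0,1\}$:

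- A NOT gate becomes $x+z=1$.
- An AND gate becomes $x+y-z-z'-w=0$ and $z-z'=0$, with new variables $z',w$.
- The output is set to $1$.

Replace each variable by a chain of equal copies, one per occurrence. We obtain a system $Mx=v$ in $n$ binary unknowns with the same number of solutions. Its coefficients lie in $\{0,\pm1\}$. Each equation has at most four variables, and each variable occurs in at most three equations. Assume it has a unique solution $x$.

**The graph.** A *gate* is a pair of observed leaves. Create one gate for each equation, and two private gates for each variable.

For variable $i$, create latent nodes $L_1\to L_2$ with observed pure children $X_1$ and $X_2$, respectively. Make both latent nodes parents of every leaf in the private gates of $i$ and in the gates of equations containing $i$. For each pair of these leaves lying in different gates, add a latent source, called a *mask*, pointing to both.

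Finally, attach below every latent node created so far a complete $k$-ary tree of height $d$, with observed leaves, coefficients $a$, and unit noise variances. Condition 1 holds, degrees are at most $k+40$, and $N\asymp nk^d$.

**The parameters.** Fix a variable $i$. Let $p_1,p_2$ be the coefficients into $X_1,X_2$, and put
$$S=\operatorname{Cov}\big((p_1L_1,p_2L_2)^T\big),\qquad u_Y=\big(\operatorname{Cov}(X_1,Y),\operatorname{Cov}(X_2,Y)\big)^T .$$
Then $S_{12}=\operatorname{Cov}(X_1,X_2)$, and $L_1,L_2$ contribute $u_Y^TS^{-1}u_Z$ to the covariance of gate leaves $Y,Z$. Conversely, any $S\succ0$ and any vectors $u_Y$ are realized by
$$p_1=\sqrt{S_{11}},\qquad p_2=\sqrt{\det S/S_{11}},\qquad f_{L_1L_2}=S_{12}/\sqrt{\det S},$$
with coefficients $\operatorname{diag}(p_1,p_2)S^{-1}u_Y$ into $Y$.

For a small fixed rational $\delta>0$, take $S=S_{x_i}$, where
$$S_0=\begin{pmatrix}2+\delta&3/2\\3/2&2-\delta\end{pmatrix},\qquad S_1=\begin{pmatrix}2-\delta&3/2\\3/2&2+\delta\end{pmatrix}.$$
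Give both leaves of the first private gate the vector $\frac72(1,1)^T$, and both leaves of the second the vector $\frac12(1,-1)^T$. The covariances within these gates are
$$\frac{49}{4}\cdot\frac{\operatorname{tr}S-3}{\det S}\qquad\text{and}\qquad\frac14\cdot\frac{\operatorname{tr}S+3}{\det S}. \tag{8}$$
Neither depends on $x_i$.

In the gate of equation $j$, use the vectors $u=(5,11/2)^T$ and $M_{ji}u$. Then $u^TS_{x_i}^{-1}u=g_0+g_1x_i$ for constants $g_0$ and $g_1=-21\delta/(2\det S_0)\ne0$. The covariance within this gate is
$$g_0\sum_iM_{ji}+g_1\sum_iM_{ji}x_i=g_0\sum_iM_{ji}+g_1v_j. \tag{9}$$

Give the mask of $Y,Z$ the coefficient $\sqrt t$ on both edges, where $t=1+u_Y^T(S_0^{-1}-S_{x_i}^{-1})u_Z$. The joint contribution of $L_1,L_2$ and the mask to $\operatorname{Cov}(Y,Z)$ then does not depend on $x_i$. Choose the noise variances of the gate leaves and of $X_1,X_2$ to equal $3$ when all bits are zero, and otherwise to keep total variances unchanged.

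At $\delta=0$, the coefficient magnitudes outside the trees are $\sqrt2$, $\sqrt{7/8}$, $2\sqrt{7/8}$, $3/\sqrt7$, and $1$. All lie in $(1/\sqrt2,2)\subset[a,b]$. Hence a small enough $\delta$, independent of $n$, gives $\theta\in\Theta_{\mathcal G}$. By (8) and (9), the covariance of all observed nodes outside the trees can be computed from $(M,v)$ without knowing $x$.

**Stability.** Let $e$ be the edge $L_1\to X_1$ of any variable. Take $\theta'\in\Theta_{\mathcal G}$ and put $\varepsilon=\|\Sigma(\theta')-\Sigma(\theta)\|_{\max}$. It suffices to treat $\varepsilon$ below a small constant, since otherwise we may enlarge $B$.

For each variable, $S'_{12}$ and the entries of each $u'_Y$ are within $\varepsilon$ of their true values. Both $S'$ and $S'^{-1}$ are bounded on $\Theta_{\mathcal G}$. By (8), the two quantities $(\operatorname{tr}S'\pm3)/\det S'$ are within $O(\varepsilon)$ of their true values. Taking their difference and their sum shows the same for $\det S'$ and $\operatorname{tr}S'$.

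The diagonal entries of $S'$ thus have nearly the same sum and product as the distinct numbers $2\pm\delta$. So $S'=S_{x'_i}+O(\varepsilon)$ for a bit $x'_i$. Now (9) gives $Mx'=v+O(\varepsilon)$ entrywise. Integrality forces $Mx'=v$, and uniqueness gives $x'=x$. Hence $|f'_e|=\sqrt{S'_{11}}=|f_e|+O(\varepsilon)$.

All observed variances are bounded, since degrees are bounded and $a<1$. The instance is therefore $B$-stable for a constant $B$.

**Simulation.** Sample the observed nodes outside the trees from their known covariance. Independently, sample each tree with its root set to zero. By Lemma 3 and data processing, the divergence of the true $K$-sample law from the simulated law is at most
$$\frac K2\sum_{\text{roots }U}\frac{\operatorname{Var}U}{\sum_{j=1}^d\lambda^j}\lesssim Kn\,k^{-\kappa d}.$$
Choose $k^d\asymp n^r$ for a constant $r>(\kappa+1)/\gamma$. Then $N$ is polynomial in $n$, and for $K\le N^{\kappa-\gamma}$ the divergence is $O(n^{\kappa+1-\gamma r})=o(1)$. Sampling to the required precision takes polynomial time and adds $o(1)$ in total variation.

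Take $\varepsilon_0=(\sqrt{2+\delta}-\sqrt{2-\delta})/3$. For large $n$, the assumed estimator reveals $x_i$ from simulated data with probability at least $0.6$. A majority vote over $O(\log n)$ independent runs for each $i$ recovers $x$ with high probability, and we can check the result. Therefore $\mathrm{NP}=\mathrm{RP}$. ∎

For the last claim of Remark 2, omit the trees and give each mask one observed pure child, with coefficient $t^{-1/2}$ and total variance $4$. Every latent variable then has one pure child, and stability is unchanged. The entire covariance is now computable from $(M,v)$, so any polynomial number of samples can be simulated.

## Appendix B Limitations

Our constants depend on the maximum degree, and the estimator uses the value of $a$. Condition 1 is sufficient to exclude Example 1, but it is not necessary for identifiability. We have not optimized the factor $\log^4N$; at constant accuracy on balanced trees above the first threshold, the bound of [8] is smaller. Theorem 3 locates the computational threshold but not the exact exponent: the polynomial-time sample complexity of stable coefficients lies between $N^{\kappa-o(1)}$ and $N^{2\kappa+o(1)}$.
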